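# Exponential Family Block Models: Minimax clustering accuracy

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

Fix integers $K\ge2$ and $q\ge1$. A $\sigma$-finite measure $\nu$ on $\mathbb R^q$ generates the family $P_\theta(dy)=e^{\langle\theta,y\rangle-b(\theta)}\nu(dy)$, defined wherever $b$ is finite. We observe a $d_1\times\cdots\times d_K$ tensor $\mathcal Y$ with independent entries

$$\mathcal Y_{i_1,\dots,i_K}\sim P_{\Theta_{i_1,\dots,i_K}},\qquad \Theta=\mathcal C\times_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol M_K .$$

The core $\mathcal C$ is an $R_1\times\cdots\times R_K$ array of natural parameters, and the $\boldsymbol M_k$ are membership matrices. Binary and Poisson data have $q=1$. Gaussian vectors with block-dependent precision matrices, recorded through their sufficient statistics, give examples with larger $q$.

Hu [1] studies the maximum likelihood estimator for $q=1$, with a known link, bounded variance and sub-Gaussian noise, and asks for the weakest condition that keeps clustering accurate. We answer this in the minimax sense, up to constants, when every cluster has at least $6q$ members. Both $\mathcal C$ and $\nu$ are unknown, and nothing is assumed about moments or tails. The upper bound allows any dimensions and any number of clusters. The matching lower bound is for equal dimensions.

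Let $\mathfrak M$ be the set of memberships $\boldsymbol M=\{\boldsymbol M_k\}$, up to relabelling, that have $R_k\ge2$ clusters on mode $k$, each of size at least $n_k\ge 6q$. Put $D=\sum_kd_k$ and $R=\max_kR_k$. The loss is $\ell=\sum_k\ell_k$, where

$$\ell_k(\hat{\boldsymbol M},\boldsymbol M)=\sum_{A\text{ cluster of }\hat{\boldsymbol M}_k}\Big(|A|-\max_{A'\text{ cluster of }\boldsymbol M_k}|A\cap A'|\Big).$$

On $\mathfrak M$ it vanishes only if $\hat{\boldsymbol M}=\boldsymbol M$. The misclassification rate of [1, 2] satisfies $MCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)\le\ell_k/d_k$.

Write $H^2(\theta,\theta')=1-\int\sqrt{dP_\theta\, dP_{\theta'}}$. The gap on mode $k$, and the number of core entries per member of a smallest allowed cluster, are

$$I_k=\min_{i,i'}\sum_{j}H^2(\Theta_{i,j},\Theta_{i',j}),\qquad \rho_k=\frac{1}{n_k}\prod_{l\ne k}R_l .$$

Here $i,i'$ lie in different clusters of mode $k$, and $j$ runs over the multi-indices of the other modes. Accuracy is governed by

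$$J(I,\rho)=\min\Big\{I,\ \frac{I^{2q+2}}{\rho^{2q+1}}\Big\}.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $q$.

**Theorem 1.1.** *There is an estimator $\hat{\boldsymbol M}$, computed from $\mathcal Y$ and $\{R_k,n_k\}$ alone, with the following property. For every $\nu$, $\mathcal C$ and $\boldsymbol M\in\mathfrak M$ such that $J=\min_kJ(I_k,\rho_k)\ge C\log R$,*

$$\mathbb P\big(\ell(\hat{\boldsymbol M},\boldsymbol M)\ge\epsilon D\big)\le2e^{-c\epsilon DJ}\quad\text{for all }\epsilon\ge e^{-cJ},\qquad \mathbb E\,\ell(\hat{\boldsymbol M},\boldsymbol M)\le De^{-cJ}.$$

**Theorem 1.2.** *Let $R_k=R$ be even, $n_k=n\ge 6q$ and $d_k=d=2nR$, so that $\rho_k=\rho=2R^K/d$. Let $1\le I\le cd^{K-1}$ and $J=J(I,\rho)$. Let $\mathcal P(I)$ consist of all $(\nu,\mathcal C,\boldsymbol M)$ with $\boldsymbol M\in\mathfrak M$ and $\min_kI_k\ge I$. Every estimator with at most $R$ clusters per mode satisfies*

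$$\sup_{\mathcal P(I)}\mathbb E\,\ell(\hat{\boldsymbol M},\boldsymbol M)\ge cDe^{-CJ}.$$

*If $d\ge C$ and $J\le c\log d$, then also $\sup_{\mathcal P(I)}\mathbb P(\hat{\boldsymbol M}\ne\boldsymbol M)\ge1/2$. For $q=1$, both bounds hold within the Bernoulli family.*

In the setting of Theorem 1.2, the smallest gap that guarantees exact recovery therefore has order

$$I^*=\log d+\Big(\frac{R^K}{d}\Big)^{\frac{2q+1}{2q+2}}(\log d)^{\frac1{2q+2}}.\tag{1}$$

The exponent comes from clusters that differ only through rare observations. When $\nu$ is unknown, as many as $q$ such observations from two blocks may say nothing about which of them share a block, whereas $q+1$ are informative. Section 2 compares (1) with earlier work and shows that maximum likelihood can miss it by a polynomial factor.

*Proof of Theorem 1.1.* The estimator is assembled from tests between pairs of memberships. The tests use the odd functions supplied by Lemma 1 below. Let $\psi(x)=x^{q+1}/(1+x)^q$, which is increasing, convex and of order $\min\{x,x^{q+1}\}$.

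**1. A test of $\boldsymbol M^0$ against $\boldsymbol M^1$.** Let $s=\ell(\boldsymbol M^0,\boldsymbol M^1)\ge1$, and choose a mode $k$ with $\ell_k\ge s/K$. Within each cluster of $\boldsymbol M^0_k$, take a maximal collection of disjoint pairs whose two members lie in different clusters of $\boldsymbol M^1_k$. The leftover indices of a cluster share one $\boldsymbol M^1_k$ label, so there are at least $\ell_k/2$ pairs in all.

Take a maximal subcollection, of size $t'$, that uses at most half of each cluster of $\boldsymbol M_k^1$. Every discarded pair meets a cluster that has reached this limit. At least a third of such a cluster is used, so these clusters contain at most $6t'$ indices. Hence $7t'\ge\ell_k/2$, and we may keep exactly $t=\lceil s/(14K)\rceil$ pairs.

For each $\boldsymbol M^1$, each set of $2t$ paired indices and each partition that $\boldsymbol M^0$ induces on this set, we fix one admissible pairing once and for all. Given $\boldsymbol M^1$ and $s$, the number of pairings that occur is then at most

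$$\binom D{2t}R^{2t}\le(eDR/s)^{2s}.\tag{2}$$

Put $n'=\lfloor n_k/6\rfloor\ge q$. Give each paired index $i$ distinct *references* $i_1,\dots,i_{3n'}$ among the unpaired indices of its $\boldsymbol M^1_k$ cluster. At least half of each cluster is unpaired, so a cyclic assignment uses each reference at most $3n'$ times.

The membership $\boldsymbol M^1$ divides the multi-indices of the other modes into $p=\prod_{l\ne k}R_l$ blocks $B$. For a pair $e=(i,i')$ and a block $B$, apply Lemma 1 with $m=n'|B|$ to the $3m$ differences $\mathcal Y_{i_a,j}-\mathcal Y_{i'_a,j}$, where $a\le3n'$ and $j\in B$. Call the resulting function $f_{e,B}$. For $0<\gamma\le1/2$ set

$$\mathcal E_\gamma(\boldsymbol M^0,\boldsymbol M^1)=\prod_{e=(i,i')}\prod_B\prod_{j\in B}\big\{1+\gamma f_{e,B}(\mathcal Y_{i,j}-\mathcal Y_{i',j})\big\}.$$

**2. The two errors of the test.** Suppose $\boldsymbol M^0$ is true. The differences $\mathcal Y_{i,j}-\mathcal Y_{i',j}$ are then symmetric, mutually independent and independent of the references. Each $f_{e,B}$ is odd, so

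$$\mathbb E\,\mathcal E_\gamma(\boldsymbol M^0,\boldsymbol M^1)=1.\tag{3}$$

Now suppose $\boldsymbol M^1$ is true. All differences attached to $(e,B)$ have a common law $P_{e,B}$. Condition on the references and use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. This gives

$$\mathbb E\,\mathcal E_\gamma^{-1}\le\mathbb E\prod_{e,B}\exp\big\{|B|(-\gamma P_{e,B}f_{e,B}+2\gamma^2P_{e,B}f_{e,B}^2)\big\}.$$

Finner's inequality [16] states that $\mathbb E\prod_ag_a\le\prod_a(\mathbb Eg_a^\kappa)^{1/\kappa}$ for nonnegative functions of independent variables, provided each variable enters at most $\kappa$ of the functions. Apply it with $\kappa=3n'$, and then apply Lemma 1 with $3\gamma$ in place of $\gamma$. For each $e$, the numbers $mH^2$ belonging to the $p$ blocks sum to at least $n'I_k$. By convexity of $\psi$, for $\gamma\le\gamma_0/3$,

$$\log\mathbb E\,\mathcal E_\gamma^{-1}\le\frac{tp}{n'}\big\{-c\gamma\,\psi(n'I_k/p)+C\gamma^2\big\}.$$

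Here $6\rho_k\le p/n'\le12\rho_k$. Choose a power of two $\gamma_k$ within a factor of two of $c'\min\{1,\psi(n'I_k/p)\}$, with $c'$ small. Since $\rho\min\{\psi(I/\rho),\psi(I/\rho)^2\}$ has order $J(I,\rho)$, we obtain

$$\mathbb E\,\mathcal E_{\gamma_k}(\boldsymbol M^0,\boldsymbol M^1)^{-1}\le e^{-2c_1sJ}.\tag{4}$$

Also $\gamma_*=\min_k\gamma_k\ge cR^{-K(q+1)}$, because $I_k\ge1$.

**3. The estimator.** Fix $\boldsymbol M^0$. We first count the $\boldsymbol M^1$ with $\ell(\boldsymbol M^0,\boldsymbol M^1)=s$. Map each cluster of $\boldsymbol M^0$ to a cluster of $\boldsymbol M^1$ with the largest overlap. Every member of a cluster missed by this map is counted in $s$, so at most $s/2$ clusters are missed. Thus $\boldsymbol M^1$ arises from $\boldsymbol M^0$ by at most $s/2$ mergers and $s$ reassignments. The count is at most $(KR^2)^{s/2}\binom DsR^s\le(eKDR/s)^{2s}$.

Let $w(s)=(eKDR/s)^{-3s}$, and let $\hat{\boldsymbol M}$ minimize over $\mathfrak M$ the criterion

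$$T(\boldsymbol M^0)=\sum_{\boldsymbol M^1\ne\boldsymbol M^0}w\big(\ell(\boldsymbol M^0,\boldsymbol M^1)\big)\sum_{a\ge1}2^{-a}\,\mathcal E_{2^{-a}}(\boldsymbol M^0,\boldsymbol M^1).$$

The weights $w$ sum to at most one, so (3) gives $\mathbb E\,T(\boldsymbol M)\le1$ at the true membership.

If $\ell(\hat{\boldsymbol M},\boldsymbol M)=s$, then $T(\boldsymbol M)\ge T(\hat{\boldsymbol M})\ge w(s)\gamma_*\mathcal E_{\gamma_k}(\hat{\boldsymbol M},\boldsymbol M)$. So either $T(\boldsymbol M)\ge w(s)\gamma_*e^{c_1sJ}$, or one of the statistics counted in (2) is below $e^{c_1sJ}$. Markov's inequality and (4) yield

$$\mathbb P(\ell=s)\le2\gamma_*^{-1}(eKDR/s)^{3s}e^{-c_1sJ}.$$

When $J\ge C\log R$ and $s\ge De^{-c_1J/12}$, this is at most $e^{-c_1sJ/2}$. Summing over $s$ proves both claims. □

**Lemma 1.** *For each $m\ge q$ there is a rule that turns $3m$ points of $\mathbb R^q$ into an odd function $f:\mathbb R^q\to[-1,1]$ and has the following property. Take any $\nu,\theta,\theta'$, and let $P$ be the law of the difference of independent draws from $P_\theta$ and $P_{\theta'}$. If the points are i.i.d. from $P$, then for $0<\gamma\le\gamma_0(q)$,*

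$$\mathbb E\exp\{-\gamma mPf+2\gamma^2mPf^2\}\le\exp\{-c\gamma\,\psi(mH^2(\theta,\theta'))+C\gamma^2\}.$$

*Proof.* The integrand is convex in $f$. We may therefore use auxiliary coin flips and average them out afterwards.

Put $\lambda=\theta-\theta'$, $\tau_u(z)=\tanh(\langle u,z\rangle/2)$ and $\tau=\tau_\lambda$. Then $P(dz)=e^{\langle\lambda,z\rangle/2}\nu_0(dz)$, where $\nu_0$ is the image of $(\sqrt{dP_\theta dP_{\theta'}})^{\otimes2}$ under subtraction. The measure $\nu_0$ is symmetric and has mass $(1-H^2)^2$. Hence

$$Pg=P(g\tau)\quad\text{for every bounded odd }g,\tag{5}$$

and $P\operatorname{sech}(\langle\lambda,\cdot\rangle/2)=(1-H^2)^2$. It follows that $h:=mP\tau^2\ge mH^2$. We prove the lemma with $h$ in place of $mH^2$.

Split the points into three samples of size $m$. The first two produce a feature map, and the third produces its coefficients.

**1. An ellipsoid.** Retain each point of the first sample with probability $1/2$, and let $S$ be the sum of $zz^T$ over the retained points. Let $E=\{S^{1/2}v:\|v\|\le1\}$. Define $L_S(z)=z^TS^+z$ on $E$ and $L_S=1$ elsewhere, and put $G_1=mPL_S$.

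The function $L_S$ decreases as $S$ increases, and $L_S(z)\le2z^T(S+zz^T)^+z$. The leverage scores of any finite set of vectors sum to at most $q$. By exchangeability, $\mathbb E\,PL_S\le2q/(j+1)$ when $S$ is built from $j$ i.i.d. points.

For $1\le a\le m$, take $a$ disjoint groups of $\lfloor m/a\rfloor$ points from the first sample. The value of $G_1$ computed from the retained points of one group dominates $G_1$ and has mean at most $4qa$. The groups are independent, so $\mathbb P(G_1>8qa)\le2^{-a}$. Since $G_1\le m$,

$$\mathbb P(G_1>x)\le Ce^{-cx},\qquad x\ge0.\tag{6}$$

**2. A least squares fit.** Let $g_u=2\tau_u-\tau_u^2$. Choose $\hat u\in\mathbb Q^q$ that maximizes the sum of $g_u$ over the first sample to within $1$. Put $\Delta=mP(\tau_{\hat u}-\tau)^2$. We claim that

$$\mathbb P(\Delta>x)\le Ce^{-cx},\qquad x\ge h/4.\tag{7}$$

Let $\mathcal U_r=\{u\in\mathbb Q^q\cup\{\lambda\}:mP\tau_u^2\le r\}$. Given a finite subset of $\mathcal U_r$, choose from it a basis $u_1,\dots,u_j$ of its span with maximal volume. By Cramér's rule, every $u$ in the subset has coordinates in $[-1,1]$, so $|\tau_u|\le\sum_i|\tau_{u_i}|$. Monotone convergence gives $mP\sup_{\mathcal U_r}\tau_u^2\le q^2r$.

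Let $\Gamma(r)=\sup_{\mathcal U_r}|\sum_l(g_u(Z_l)-Pg_u)|$. The $g_u$ are a fixed monotone transform of linear functions, so they form a VC-subgraph class of index at most $q+2$. For such a class with envelope $F$, the expected supremum is at most $C(mPF^2)^{1/2}$ [17, Theorems 2.6.7 and 2.14.1]. Thus $\mathbb E\Gamma(r)\le C\sqrt r$. As $|g_u|\le3$ and $mPg_u^2\le9r$, Talagrand's inequality [18] gives

$$\mathbb P\big(\Gamma(r)>2\mathbb E\Gamma(r)+C\sqrt{rx}+Cx\big)\le e^{-x}.$$

By (5), $mP(g_\lambda-g_{\hat u})=\Delta$. If $y<\Delta\le2y$ and $y\ge h/4$, then $\lambda,\hat u\in\mathcal U_{12y}$, and so $y<1+2\Gamma(12y)$. This has probability at most $Ce^{-cy}$. Summing over $y=2^jx$ proves (7) for $x\ge1$, which suffices.

**3. The function $f$.** Retain each point of the second sample with probability $1/2$. Let $W$ be the span of the retained points that lie outside $E$. Let $\phi_W(z)$ be the projection of $z$ on $W^\perp$, normalized to unit length, with $\phi_W=0$ on $W$. Define

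$$\Phi_1(z)=(S^+)^{1/2}z\,\mathbf 1_E(z),\qquad\Phi_2=\phi_W\mathbf 1_{E^c},\qquad\Phi=2^{-1/2}(\Phi_1,\Phi_2,\tau_{\hat u}).$$

The map $\Phi$ is odd and $\|\Phi\|\le1$. Put $G=mP\|\Phi\|^2$ and $\mu=m\|P\Phi\|$. Since $G\le G_1/2+h+\Delta$, (5)–(7) give

$$\mu\le\sqrt{hG},\qquad\mathbb P(G>2h+x)\le Ce^{-cx}\quad(x\ge0).\tag{8}$$

Let $v_1,\dots,v_m$ be the values of $\Phi$ on the third sample. Put $v=\sum_lv_l$ and $A=3+\|v\|+\sum_l\|v_l\|^2$. Let $A_l$ be the same expression as $A$ with $v_l$ omitted. Define

$$U=\sum_l v_l/A_l,\qquad f=\langle U,\Phi\rangle,\qquad X=mPf .$$

We have $|A-A_l|\le2\|v_l\|$ and $A_l\ge\sum_j\|v_j\|^2$. Hence $\|U-v/A\|\le2/A$ and $\|U\|\le1$. Therefore $|f|\le1$, $mPf^2\le G$ and $|X|\le\mu$.

Given $\Phi$, the variables $v_l$ and $A_l$ are independent. By Jensen's inequality,

$$\mathbb E[X\mid\Phi]=\mu^2\,\mathbb E[A_1^{-1}\mid\Phi]\ge\frac{\mu^2}{4+\mu+2G}.\tag{9}$$

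In particular, a poor feature map never makes the conditional mean negative.

**4. Large $h$.** Let $h\ge16$. With probability at least $1-Ce^{-ch}$ we have $\Delta\le h/4$ and $G\le3h$. On this event $mP\tau_{\hat u}=mP(\tau_{\hat u}\tau)\ge h/2$, so $h/3\le\mu\le\sqrt3h$. Outside a further event of probability at most $Ce^{-ch}$, Bernstein's inequality gives $\|v-mP\Phi\|\le h/12$ and $\sum_l\|v_l\|^2\le4h$. Then

$$X\ge\mu(\mu-h/12-2)/A\ge c_2h .$$

Put $V=-X+2\gamma_0G$, with $\gamma_0$ small. On the event just described, $V\le-c_2h/2$. In general $V\le h+2G$, so (8) gives $\mathbb Ee^{2\gamma_0V}\le Ce^{10\gamma_0h}$. Apply Cauchy–Schwarz on the exceptional event, and fix first $\gamma_0$ small and then $h_0$ large. We obtain $\mathbb Ee^{\gamma_0V}\le e^{-ch}$ for $h\ge h_0$. For $\gamma\le\gamma_0$, Jensen's inequality gives

$$\mathbb Ee^{-\gamma X+2\gamma^2G}\le\mathbb Ee^{\gamma V}\le e^{-c\gamma h}.$$

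As $\psi(h)\le h$, this proves the lemma for $h\ge h_0$.

**5. Small $h$.** Let $h\le h_0$. By (8) and $e^x\le1+x+x^2e^{|x|}$,

$$\mathbb Ee^{-\gamma X+2\gamma^2G}\le1-\gamma\,\mathbb EX+C\gamma^2 .$$

It remains to prove $\mathbb EX\ge ch^{q+1}$. By (9), we may assume $h>0$, and it is enough to show that

$$\mathbb P(\mu\ge ch,\ G\le C)\ge ch^{q-1}.\tag{10}$$

We have $1-e^{-x^2}\le5\tanh^2(x/2)$ for all $x$, and $1-x/2\ge e^{-x}$ on $[0,1]$. Because the first sample was thinned, these give $\mathbb Ee^{-\lambda^TS\lambda}\ge e^{-5h_0}$. Together with (6) and (7), this shows that for a large constant $C_1$ the event

$$\max\{\lambda^TS\lambda,\ G_1,\ \Delta\}\le C_1$$

has probability at least $c$. Condition on a first sample in this event. Then $G\le C$, and there are two cases.

Suppose $mP(\tau^2\mathbf 1_E)\ge h/2$. On $E$ we have $\langle S^{1/2}\lambda,\Phi_1(z)\rangle=\langle\lambda,z\rangle$. By (5),

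$$\sqrt{C_1}\,m\|P\Phi_1\|\ge mP(\langle\lambda,\cdot\rangle\tau\mathbf 1_E)\ge2mP(\tau^2\mathbf 1_E)\ge h .$$

Thus $\mu\ge ch$ for every second sample.

Otherwise $a=mP(|\tau|\mathbf 1_{E^c})\ge h/2$. Define a probability measure by $dQ=(m/a)|\tau|\mathbf 1_{E^c}\,dP$. Let $\tilde Q$ be its image under $z\mapsto z\operatorname{sign}\langle\lambda,z\rangle$, which lives on an open half-space. By (5),

$$mP\Phi_2=a\int\phi_W\,d\tilde Q .$$

Changing signs does not change a span. By Lemma 2, there is $j\le q-1$ such that the span $W$ of $j$ draws from $Q$ satisfies $\|\int\phi_Wd\tilde Q\|\ge1/(2q)$ with probability at least $c$.

Now $P\mathbf 1_{E^c}\ge(a/m)Q$ and $mP(E^c)\le C_1$. So the retained points of the second sample outside $E$ form exactly such a $j$-tuple with probability at least

$$c\binom mj\Big(\frac a{2m}\Big)^j\Big(1-\frac{P(E^c)}2\Big)^{m}\ge c'h^{q-1}.$$

On that event $\mu\ge ch$. This proves (10). □

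**Lemma 2.** *Let $\tilde Q$ be a probability measure on an open half-space $\{z:\langle\lambda,z\rangle>0\}$ of $\mathbb R^q$. For some $0\le j\le q-1$, the span $W$ of $j$ independent draws satisfies $\|\int\phi_Wd\tilde Q\|\ge1/(2q)$ with probability at least $c(q)>0$.*

*Proof.* Draw $x_1,\dots,x_N$. They generate a pointed polyhedral cone of some dimension $r\le q$. Within its span, the cone has $r$ linearly independent inward facet normals, and each $x_i$ has positive inner product with at least one of them. So some unit facet normal $e$ has positive inner product with at least $N/q$ of the points.

The span $W$ of that facet is spanned by $r-1$ of the points, and each $\phi_W(x_i)$ equals $e$ or $0$. Thus some set of at most $q-1$ sample points always has a span $W$ with $\|\sum_i\phi_W(x_i)\|\ge N/q$.

Call a span *bad* if $\|\int\phi_Wd\tilde Q\|<1/(2q)$. Fix an index set and condition on its points. If their span is bad, Hoeffding's inequality in each coordinate bounds the probability of $\|\sum_i\phi_W(x_i)\|\ge N/q$ by $2qe^{-N/(8q^3)}$.

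There are at most $N^q$ index sets. Choose $N=N(q)$ with $2qN^qe^{-N/(8q^3)}\le1/2$. Then, with probability at least $1/2$, some index set has a span that is not bad. Hence one fixed index set has this property with probability at least $1/(2N^q)$. □

*Proof of Theorem 1.2.* We reduce the problem to the label of a single index and then construct three priors.

**1. Reduction.** On modes $2,\dots,K$, fix clusters of size $2n$. They define $p=R^{K-1}$ blocks of $Q=(2n)^{K-1}$ positions each. On mode 1, group the clusters into $R/2$ pairs of *twins*. Each pair has $4n$ indices. Of these, $\lfloor3n/2\rfloor$ and $\lceil3n/2\rceil$ are fixed in the two twins, and the other $n$ may belong to either. The free labels form a vector $\omega\in\{0,1\}^{d/4}$. All cluster sizes lie in $[n,3n]$.

Let $\operatorname{dist}$ count the disagreements on a mode after the best permutation of labels. Suppose the largest-overlap map misses $j$ true clusters. Then $\ell_k\ge jn$, and making the map bijective costs at most $3jn$. Hence

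$$\operatorname{dist}(\hat{\boldsymbol M}_k,\boldsymbol M_k)\le4\ell_k.\tag{11}$$

Because of the fixed indices, $\operatorname{dist}$ coincides with Hamming distance on the cube of vectors $\omega$. Projecting an estimator on the cube therefore gives Hamming error at most $8\ell_1$.

Put a prior on $(\nu,\mathcal C)$, independent of $\omega$. Suppose the marginal laws of $\mathcal Y$ at adjacent vertices have Kullback–Leibler divergence at most $\kappa$. Assouad's lemma [19] gives average Hamming risk at least $(d/16)e^{-\kappa}$. Fano's inequality [19], applied to the neighbours of one vertex, gives average error probability at least $1-(\kappa+\log2)/\log(d/4)$.

If the prior gives mass $\varepsilon$ to parameters outside $\mathcal P(I)$, these bounds lose at most $\varepsilon d$ and $\varepsilon$. It therefore suffices to achieve $\kappa\le CJ$, with $\varepsilon$ at most a small multiple of $e^{-CJ}$. Let $a_0$ be a small constant.

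**2. The case $I\ge a_0\rho$.** Here $J\ge cI$. There is a sign tensor in $\{\pm1\}^{R\times\cdots\times R}$ in which any two slices of the same mode differ in a fraction at least $c$ of their positions. A random tensor works for large $R$. For bounded $R$, take the tensor that is $+1$ exactly on the diagonal.

Use Bernoulli means $1/2\pm\eta$ according to these signs, in the first coordinate of $\mathbb R^q$, with $\eta^2=CI/d^{K-1}\le1/16$. Then every $I_k$ is at least $I$, and $\kappa\le CI$.

**3. Common setup for $I<a_0\rho$.** A *cell* is the product of a pair of twins and a block. It has $N=4nQ$ entries. Put $u=1/N$ and $\alpha=128I/\rho\le1/16$. Independently declare each cell *heavy* or *light*, with probability $1/2$ each. In a heavy cell the two twins will have the same law.

By Hoeffding's inequality, the following hold outside an event of probability $\varepsilon\le KR^2e^{-p/16}$:

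- At least a quarter of the cells of each pair of twins are light.
- Any two slices from different clusters that are not twins lie in cells of different types at a quarter or more of their positions.

We have $p\ge\max\{R,1/a_0\}$ and $J\le a_0^4p$. So $\varepsilon$ is small enough once $a_0$ is small.

Moving one index affects $Q$ entries in each of $p$ independent cells. Let $\mathsf H$ be the marginal law of a heavy cell. Let $\mathsf L$ and $\mathsf L'$ be those of a light cell before and after the move. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives

$$\kappa\le\frac p2\int\Big(\frac{d\mathsf L}{d\mathsf H}-\frac{d\mathsf L'}{d\mathsf H}\Big)^2d\mathsf H.\tag{12}$$

We will bound the integral by $C\alpha^{2q+2}/n$. This gives $\kappa\le C\rho\alpha^{2q+2}\le C'J$, with $C'$ independent of $a_0$.

**4. The prior for $q=1$.** A heavy cell has Bernoulli mean $u$. In a light cell the twins have means $\alpha u$ and $4\alpha u$, in random order. Twins are then separated by at least $(p/4)Q\alpha u/2\ge I$, and other clusters by at least $pQu/32=\rho/128\ge I$.

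For the two orders, let $\mathsf Q_\pm$ be the laws of the $Q$ moved entries and $\mathsf P_\pm$ the laws of the other entries. Then

$$\mathsf L-\mathsf L'=\tfrac12(\mathsf P_+-\mathsf P_-)\otimes(\mathsf Q_+-\mathsf Q_-).$$

Expand likelihood ratios in the orthonormal product basis of Bernoulli$(u)$. A product law with means $\pi_i$ has coefficient $(-\sqrt{u/(1-u)})^{|S|}\prod_{i\in S}(1-\pi_i/u)$ at the set $S$. The last product lies in $[1-4\alpha|S|,1]$. On $N'\le N$ entries, the squared norm of the difference between the two orders is therefore at most

$$\sum_{j\ge1}\binom{N'}j(2u)^j(4\alpha j)^2\le C\alpha^2N'u .$$

The integral in (12) is at most $C\alpha^4(Nu)(Qu)\le C\alpha^4/n$, as required.

**5. The prior for $q\ge2$.** We first give each cell its own family. Let $x=(1,x')\in\mathbb R^{q-1}$, with $x'$ uniform on $[0,1]^{q-2}$. Independently, let $\xi$ have density proportional to $e^{\beta\xi}$ on $[-1,1]$. For $g=(v,\sigma)\in\mathbb R^{q-1}\times(\mathbb R\setminus\{0\})$ put

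$$P^g_{\pi,\beta}=(1-\pi)\delta_0+\pi\operatorname{Law}\big(x,\ \langle v,x\rangle+\sigma\xi\big).$$

For fixed $g$, both $\xi$ and the indicator of a nonzero observation are linear functions of the observation. Hence these laws belong to the exponential family generated by $P^g_{u,0}$.

Draw $g$ independently for each cell from the prior of Lemma 3, with $\eta=\alpha^{2q+2}/n$. A heavy cell uses $P^g_{u,0}$. In a light cell the twins use $P^g_{\alpha u,1}$ and $P^g_{\alpha u,-1}$. These have $H^2=\alpha u(1-1/\sinh1)$, so twins are separated by at least $8(1-1/\sinh 1)I>1.1I$.

Let $S$ be the set of nonzero entries of a cell. Given $g$, the likelihood ratio of a light cell to a heavy cell is at most $4(3\alpha)^{|S|}$. This bound survives averaging over $g$. Moreover, $S$ has the same law under $\mathsf L$ and $\mathsf L'$. Split the integral in (12) according to $S$:

- Sets that miss the moved entries contribute nothing.
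- Sets with $|S|\le q$ contribute at most $8\eta$, by Lemma 3.
- The remaining sets contribute at most $\sum_{j\ge q+1}Q\binom N{j-1}u^j\cdot16(3\alpha)^{2j}\le C\alpha^{2q+2}/n$.

It remains to put all cells in a single family. Number the cells $a=1,2,\dots$, and let $\nu_a$ be the measure $P^g_{u,0}$ of cell $a$. Put $w_a=a\Lambda e_1$, with $\Lambda$ large. Define $\nu$ by

$$\int\varphi\,d\nu=\sum_a\int\varphi(w_a+z)\,e^{-\langle w_a,z\rangle-\|w_a\|^2/2}\,\nu_a(dz).$$

Under the parameter $w_a+\vartheta$, the point $w_{a'}+z$ has density, relative to $\nu_{a'}$, proportional to

$$\exp\big\{\langle\vartheta,z\rangle-\|w_a-w_{a'}\|^2/2+\langle w_a-w_{a'},z-\vartheta\rangle\big\}.$$

The prior on $g$ has compact support, so all the points $z$ and parameters $\vartheta$ used above are bounded. As $\Lambda\to\infty$, the law $P_{w_a+\vartheta}$ therefore approaches the intended law shifted by $w_a$, uniformly in total variation.

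The shifts are deterministic and do not affect the divergences computed above. So the risk bounds hold for this single family up to an arbitrarily small error. For large $\Lambda$, twins remain separated by more than $I$. All other separations tend to $d^{K-1}>I$. □

**Lemma 3.** *Let $q\ge2$ and $\eta>0$. There is a compactly supported prior on $g$ with the following property. Draw $g$, and then draw $q$ independent observations from $P^g_{1,\beta_1},\dots,P^g_{1,\beta_q}$. For any two choices of $(\beta_1,\dots,\beta_q)\in\{\pm1\}^q$, the joint laws of the observations are within $\eta$ in total variation.*

*Proof.* Independently, let $v$ be uniform on $[-T,T]^{q-1}$, let $\log|\sigma|$ be uniform on $[-T,0]$, and let $\sigma$ have a uniform sign.

Condition on the matrix $\boldsymbol X$ with rows $x_1,\dots,x_q$ and on $\boldsymbol\xi=(\xi_1,\dots,\xi_q)$. Almost surely $\boldsymbol X$ has rank $q-1$. Let $e$ be a unit normal to its range, chosen as a function of $\boldsymbol X$. Write $\boldsymbol\xi=\boldsymbol Xa+re$, where $r\ne0$ almost surely. The vector of last coordinates of the observations is

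$$\boldsymbol X(v+\sigma a)+\sigma re .$$

As $T\to\infty$, the total variation distance between the laws of $(v+\sigma a,\sigma r)$ and $(v,\sigma)$ tends to zero. Indeed, $v$ and $\log|\sigma|$ are shifted by bounded amounts, and the sign stays uniform. By dominated convergence, the law of the observations approaches that of $(\boldsymbol X,\boldsymbol Xv+\sigma e)$, which does not depend on the $\beta_i$. Take $T$ large. □

## 2 Discussion

The discussion in [1] contrasts least squares with general exponential families. Its concern is that the expected profile likelihood contains a remainder that may depend on the membership. We show that this remainder matters when there are many clusters.

### 2.1 Least squares model

With a common noise variance, the remainder is the same for all memberships. Wang and Zeng [2] bound the misclassification rate of least squares under sub-Gaussian noise. Han, Luo, Wang and Zhang [3] give statistical and computational limits for exact clustering in that setting.

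For Gaussian matrices with many clusters, Even, Giraud and Verzelen [4] show that a gap of order $1+\sqrt\rho$ on each mode suffices, up to logarithms. Formula (1) shows that this square-root law does not extend to exponential families under Hellinger separation. The exponent is $3/4$ for binary data. Over all families it is $5/6$ for $q=2$, $7/8$ for $q=3$, and below one for every fixed $q$.

### 2.2 Exponential family model

Let $q=1$, let the family be known, and let $b^*$ be the convex conjugate of $b$. The maximum likelihood estimator $\hat{\boldsymbol M}_{\rm ML}$ maximizes over $\mathfrak M$ the profile likelihood

$$F(\boldsymbol M)=\sum_B|B|\,b^*(\bar{\mathcal Y}_B).$$

Here $B$ runs over the $R_1\cdots R_K$ blocks, and $\bar{\mathcal Y}_B$ is the block mean. Sufficient conditions for consistency of such estimators appear in [1, 5, 6].

**Theorem 2.1.** *Take $q=1$ and the dimensions of Theorem 1.2.*

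*(a) In the Bernoulli family, if $\rho\ge C\log R$, some parameter with $\min_kI_k\ge c\rho$ satisfies $\mathbb P(\ell(\hat{\boldsymbol M}_{\rm ML},\boldsymbol M)\ge cR)\ge0.9$.*

*(b) Fix a nondegenerate family whose parameter space has nonempty interior and whose variance function $V$ is such that $V^{1/3}$ is not affine. There are $n$, $c>0$ and interior parameters $\theta_\pm$, depending only on the family and $K$, with the following property. For all large even $R$, some membership and some core with entries in $\{\theta_+,\theta_-\}$ satisfy $\min_kI_k\ge cd^{K-1}$ and $\mathbb P(\ell(\hat{\boldsymbol M}_{\rm ML},\boldsymbol M)\ge cd)\ge0.9$.*

By (a), exact recovery by maximum likelihood needs a gap of order at least $\rho$ in the worst case. For $\rho\ge\log d$, the optimal order is only $\rho^{3/4}(\log d)^{1/4}$.

In (b), the core is bounded, the variance is bounded above and below, and the entrywise gap is constant. Maximum likelihood is nevertheless inconsistent, while the estimator of Theorem 1.1 is exact with probability tending to one. The excluded variance functions are those of the Gaussian and inverse Gaussian families, up to affine maps. The clusters in (b) have bounded size, so there is no conflict with results for fixed cluster proportions.

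*Proof.* Fix an interior parameter $\theta_0$. For the mean $\bar Y$ of $m$ draws from $P_{\theta_0}$, put

$$W_m=m\{b^*(\bar Y)-\theta_0\bar Y+b(\theta_0)\}\ge0,\qquad\zeta(m)=\mathbb EW_m .$$

Chernoff's bound gives $\mathbb P(W_m>x)\le2e^{-x}$, so $0\le\zeta\le2$. From now on let $m=n(2n)^{K-1}$.

**1. The remainder is not affine in the block size.** We show that, for a constant $\beta>0$,

$$|\zeta(m)+\zeta(3m)-2\zeta(2m)|\ge\beta.\tag{13}$$

For (a), let $P_{\theta_0}$ have mean $\lambda/m$ with $\lambda=1/100$, and let $N_j\sim\operatorname{Bin}(jm,\lambda/m)$ for $j=1,2,3$. Since $-x\le(1-x)\log(1-x)\le-x+x^2$,

$$\zeta(jm)=-\lambda j\log j+(\text{a term linear in }j)+r_j,$$

where

$$0\le r_j\le\mathbb E[N_j\log N_j]+\frac{\mathbb EN_j^2}{jm}\le9\lambda^2+\frac{\lambda(1+3\lambda)}m .$$

We have $m\ge72$ and $\log(27/16)>0.52$, so (13) holds with $\beta=0.3\lambda$.

For (b), choose $\theta_0$ at whose mean $2V'^2\ne3VV''$. Expand $b^*$ to fourth order, using $(b^*)''=1/V$. The third and fourth central moments of $\bar Y$ are $VV'/m^2$ and $3V^2/m^2+O(m^{-3})$. Large deviations of $\bar Y$ contribute an exponentially small amount. This yields the classical Bartlett expansion [20],

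$$\zeta(m)=\frac12+\frac{2V'^2-3VV''}{24Vm}+O(m^{-3/2}).$$

So (13) holds for a fixed large $n$, and constants may now depend on $n$ and the family. In both cases, $mb''(\theta_0)$ lies between two positive constants.

**2. A constant core.** Let $\mathbb P_0$ be the law under which all entries follow $P_{\theta_0}$. Up to a term free of $\boldsymbol M$, the criterion $F(\boldsymbol M)$ is a sum of $R^K$ independent variables $W_{|B|}$. Its mean is $Z(\boldsymbol M)=\sum_B\zeta(|B|)$. Bernstein's inequality and a union bound over $R^{Kd}$ memberships show that every such sum is within $\beta R^K/8$ of its mean. The exceptional probability is at most $e^{-cR^K}$, because $\rho\ge C\log R$.

Compare two memberships. In the first, all clusters have size $2n$. The second differs on mode 1, where half of the clusters have size $n$ and half have size $3n$. By (13), their values of $Z$ differ by at least $\beta R^K/2$. Let the true $\boldsymbol M$ be the one with the smaller value. Outside the exceptional event,

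$$Z(\hat{\boldsymbol M}_{\rm ML})\ge Z(\boldsymbol M)+\beta R^K/4 .$$

By (11), a loss of $\ell$ alters at most $8\ell$ clusters, so it changes $Z$ by at most $16\ell R^{K-1}$. Hence $\ell\ge\beta R/64$.

**3. Adding the signal.** Use the core with entries $\theta_0\pm\eta$ given by the sign tensor in the proof of Theorem 1.2. Since $d^{K-1}=m\rho$ and $d^K=2mR^K$, for small $\eta$ we have

$$\min_kI_k\ge c\eta^2\rho,\qquad \mathrm{KL}(\mathbb P\|\mathbb P_0)\le C\eta^2R^K .$$

Every event $A$ satisfies $\mathbb P(A)\le\{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2\}/\log\{1/\mathbb P_0(A)\}$. For a small constant $\eta$, the exceptional event therefore has probability at most $0.1$ under $\mathbb P$. This proves (a). In (b), $n$ is fixed, so $R$ has order $d$ and $\rho$ has order $d^{K-1}$. □

### 2.3 The weakest condition for clustering accuracy

The results lead to the following conclusions about the conditions proposed in [1].

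1. **Irreducibility** must be made quantitative. In the setting of Theorem 1.2 with $d$ large, exact recovery succeeds with high probability if $I\ge CI^*$, and no estimator guarantees it if $I\le cI^*$. For bounded $R$, consistency over $\mathcal P(I)$ is possible if and only if $I\to\infty$.
2. **A known convex loss** is not needed. The estimator uses neither the link nor the base measure.
3. **Bounded variance** is not needed either. With clusters of bounded size, it also does not suffice for maximum likelihood.

The threshold carries over to undirected graphs.

**Corollary 2.2.** *Take the undirected Bernoulli block model on $d=2nR$ vertices, with $R$ divisible by $4$, communities of size at least $n\ge15$, and an arbitrary unknown symmetric connectivity matrix. Define the gap by summing $H^2$ between two rows of that matrix, with the community sizes as weights. As $d\to\infty$, the minimax gap for exact recovery has order $\log d+(R^2/d)^{3/4}(\log d)^{1/4}$.*

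*Proof.* In the proof of Theorem 1.1, use a single membership and put $n'=\lfloor n/15\rfloor$. Split the unpaired vertices of each cluster into two parts, each containing at least a fifth of the cluster. Take references from the first part and columns $j$ from the second. Rows and columns are then disjoint, so the entries used are independent. Each reference is used at most $9n'$ times, and at least a fifth of the gap remains. The rest of the proof changes only in its constants.

For the lower bound, view the Bernoulli construction for $K=2$ as the edges between two halves of the vertex set. Join vertices within each half with probability $0.9$. These edges carry no information about $\omega$. They separate communities in different halves by at least $cd$. □

**Earlier work.** Zhang and Zhou [7] obtain sharp error exponents for assortative graphs, and Abbe and Sandon [8] treat an unknown connectivity matrix of fixed size. Xu, Jog and Loh [9] adapt to two unknown weight densities under regularity conditions. In those settings the unknown parameters cost nothing to first order. The second term of (1) measures their cost when every block has its own parameter.

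The exponent $3/4$ appears in closeness testing of Bernoulli product laws, in work of Canonne, Diakonikolas, Kane and Stewart [10]. Our heavy and light cells adapt their masking construction. Kumar, Pote and Scarlett [11] use distribution testing to cluster discrete distributions into a bounded number of groups.

Several tools are also borrowed. Removing $\nu$ by pairing is pairwise conditional likelihood [12]. The statistic $\mathcal E_\gamma$ is a betting test [13], and building estimators from tests follows Le Cam and Birgé [14]. The leverage argument is from [15], and the prior in Lemma 3 is of Hunt–Stein type. To our knowledge, Lemma 1, the exponents for $q\ge2$, and the resulting block model rates are new.

**What is not proved.** The constants are not sharp and depend on $K$ and $q$. The estimator requires exhaustive search. When $R$ grows, consistency in the range $1\ll J\lesssim\log R$ is not settled. For $q\ge2$ the lower bound uses the fact that $\nu$ is unknown, so a particular known family may allow a smaller exponent.
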